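# The Optimal Convergence Rate of Nash Equilibrium Seeking with Intermittent Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how fast consensus-based Nash equilibrium seeking can converge when the communication intervals are chosen freely, subject to an average communication ratio $\vartheta\in(0,1)$. For the strategy of Zhai, Yuan and Su with scalar actions, no schedule gives an exponential rate above $\vartheta\bar d$, where $\bar d$ is the average weighted degree of the graph. The bound is sharp for games of strategic substitutes with nonsingular Jacobian, on every strongly connected digraph whose cycle lengths are coprime, for almost all edge weights. In that case the optimal rate does not depend on the gains, the conditioning of the game, or the spectral gap. When the cycle lengths have greatest common divisor two and the gains are small, the optimal rate is an explicit smaller number. Lower bounds are also given for the other graphs and for a wider class of games. The rates are local in general and global for quadratic games. They are approached by periodic schedules that depend on the game.

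**Keywords:** Nash equilibrium seeking, Intermittent communication, Average communication ratio, Optimal convergence rate

## 1 Introduction

In consensus-based Nash equilibrium seeking, each player follows the gradient of its payoff at an estimate of the action profile, and the estimates are updated over a network [1]. Zhai, Yuan and Su [2] studied this strategy when the network is switched on and off and the estimates are held during silent time. For strongly monotone games and small gains, they obtained exponential convergence when the average communication ratio (ACR) is large enough.

Related strategies are known to converge under denial-of-service attacks of limited frequency and duration [3], and over time-varying networks [4]. Better rates or fewer communication rounds have been obtained through the design of the update law [5, 6]. The results in [2, 3, 4] share two features.

1) Loss of communication is treated as a disturbance. In [2, 3], each interruption reduces the decay guaranteed under continuous communication.

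2) The guaranteed rate is limited by the monotonicity constant of the game and by the slowest mode of the network.

This paper keeps the strategy of [2] unchanged and asks a different question: *among all schedules with a given ACR, what is the best convergence rate?* It turns out that well-placed silences can make the players converge faster than their own estimator does under continuous communication. The contributions are as follows.

1) For every game with $\mathcal C^2$ payoffs, the rate at ACR $\vartheta$ is at most $\vartheta\bar d$, where $\bar d$ is the average weighted degree (Theorem 1).

2) For almost all edge weights, and under a spectral condition, the optimal rate equals $\vartheta\bar d$ (Theorem 2). The condition holds for all gains in nonsingular games of strategic substitutes on graphs with coprime cycle lengths. With $N$ players, this rate is at least $N$ times the one guaranteed in [2].

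3) For the same games, almost all weights and small gains, the rate is also found exactly on graphs of period two, where it is strictly smaller. On the remaining graphs it is found to within $3\vartheta d_{\max}/N$, where $d_{\max}$ is the largest degree. With suitable gains, these bounds extend to games satisfying a principal-minor condition (Theorem 3 and Corollaries 1 and 2).

Several ideas come from earlier work. The principle that the trace is the only obstacle to stabilization appears in vibrational control [7] and in stabilization by noise [8], where the perturbation can be designed. Lemma 6 adapts the method of Bochi and Morris [9], who insert a short product between two copies of a long one to bring singular values together. Their formula for the lower spectral radius allows the matrices to be perturbed. Invariant cones in exterior powers are known obstacles to controllability of bilinear systems [10, 11]. Here the two matrices are fixed and the only input is one on-off signal, so the main task is to determine when such cones exist.

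Section 2 formulates the problem. Section 3 proves the results, Section 4 applies them to two games, and Section 5 concludes.

*Notations:* $\mathbf 1$ is the all-ones vector and $e_i$ is the $i$-th unit vector. For a matrix $M$, $\|M\|$ is the spectral norm, $r(M)$ is the spectral radius, and $\varsigma_1\ge\varsigma_2\ge\cdots$ are the singular values. $M[\mathcal I]$ is the principal submatrix on the index set $\mathcal I$. Eigenvalues are counted with algebraic multiplicity. The $p$-th exterior power $\Lambda^pM$ has as eigenvalues all products of $p$ eigenvalues of $M$, and likewise for singular values. A cone is *proper* if it is closed, convex, has nonempty interior and contains no line.

## 2 Problem Formulation

### 2.1 Graph Theory

There are $N\ge2$ players on a digraph $\mathcal G$ without self-loops. The weight $a_{ij}$ is positive if player $i$ receives from player $j$, and is zero otherwise. Let $\mathcal L$ be the Laplacian, and put

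$$d_i=\sum_ja_{ij},\qquad \bar d=\frac1N\sum_id_i,\qquad d_{\max}=\max_id_i .$$

The *period* of $\mathcal G$ is the greatest common divisor of the lengths of its directed cycles.

The estimates of player $j$'s action are governed by

$$H_j=\mathcal L+\mathrm{diag}\{a_{1j},\dots,a_{Nj}\}.$$

The matrix $\mathcal H=\mathcal L\otimes I_N+\mathrm{diag}\{a_{ij}\}$ of [2] is, after reordering coordinates, the direct sum of $H_1,\dots,H_N$.

**Assumption 1.** $\mathcal G$ is strongly connected.

Under Assumption 1, $H_j$ is an irreducible nonsingular M-matrix. By Perron–Frobenius theory [12], its eigenvalue $\lambda_j$ of least real part is real and positive, has a positive eigenvector, and is not an eigenvalue of any proper principal submatrix.

**Assumption 2.** $\mathcal H$ has $N^2$ distinct eigenvalues. For every $j$, the pair $(H_j,\mathbf 1)$ is controllable and the pair $(e_j^\top,H_j)$ is observable.

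**Lemma 1.** *On every strongly connected digraph, Assumption 2 holds for all positive edge weights outside the zero set of a nonzero polynomial.*

*Proof.* Treat the edge weights as indeterminates $a$. We first show that $\chi_j(s)=\det(sI-H_j)$ is irreducible over the field $\mathbb R(a)$.

Otherwise, by Gauss's lemma, $\chi_j=\chi'\chi''$ with factors in $\mathbb R[a][s]$ that are monic of positive degree in $s$. Both are homogeneous in $(s,a)$, because $\chi_j$ is. The polynomial $\chi_j$ has total degree at most one in the weights of any one row. Hence there is a set $\mathcal I$ such that $\chi'$ involves only weights in rows of $\mathcal I$, and $\chi''$ only weights in rows of $\mathcal I^c$. Setting the latter weights to zero gives

$$\chi'(s)\,s^{\deg\chi''}=s^{|\mathcal I^c|}\det(sI-H_j[\mathcal I]).$$

At positive weights, $H_j$ is nonsingular, so every root of $\chi'$ is an eigenvalue of $H_j[\mathcal I]$. Similarly, every root of $\chi''$ is an eigenvalue of $H_j[\mathcal I^c]$. Both sets are therefore nonempty, and $\lambda_j$ is an eigenvalue of a proper principal submatrix. This is a contradiction.

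Irreducibility implies that $\chi_j$ has simple roots. It also implies that every nonzero vector over $\mathbb R(a)$ is cyclic for $H_j$ and for $H_j^\top$. The polynomials $\chi_j$ are pairwise coprime, since the traces $\sum_id_i+\sum_ia_{ij}$ are distinct polynomials. Thus the discriminants, resultants and Kalman determinants that express Assumption 2 are all nonzero polynomials in $a$. ∎

The number $\lambda_{\rm est}=\min_j\lambda_j$ is the rate at which the estimator learns a constant action profile under continuous communication.

**Lemma 2.** *Under Assumption 1, $\lambda_{\rm est}\le\bar d/N$.*

*Proof.* Let $\pi$ be the positive probability vector with $\pi^\top\mathcal L=0$, and let $H_jv=\lambda_jv$ with $v>0$. Since $1-u\le-\ln u$,

$$\lambda_j=\sum_{i,l}\pi_ia_{il}\Big(1-\frac{v_l}{v_i}\Big)+\sum_i\pi_ia_{ij}\le\pi^\top\mathcal L\ln v+\pi_jd_j=\pi_jd_j .$$

Applying the arithmetic–geometric mean inequality to $(\pi_j)$ and to $(d_j)$ gives $\min_j\pi_jd_j\le\bar d/N$. ∎

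### 2.2 Game Theory

Player $i$ chooses $x_i\in\mathbb R$ to maximize a payoff $f_i\in\mathcal C^2(\mathbb R^N)$. Fix a Nash equilibrium $\mathbf x^*$ and let

$$J_{ij}=\frac{\partial^2f_i}{\partial x_i\partial x_j}(\mathbf x^*).$$

**Assumption 3.** $J$ is nonsingular and irreducible, and $J_{ii}<0$ for all $i$.

The strong monotonicity assumed in [2] implies all of Assumption 3 except irreducibility. Monotonicity is not needed here.

**Definition 1.** The game is one of *strategic substitutes* if $J_{ij}\le0$ for all $i,j$, with $J_{ij}<0$ whenever $a_{ij}>0$.

Linear Cournot games and the energy consumption game of [2] are examples.

### 2.3 Intermittent Communication

A *schedule* is a function $\sigma:[0,\infty)\to\{0,1\}$ with finitely many switches on bounded intervals. The value $1$ denotes communication time and $0$ denotes silent time. For gains $\epsilon>0$ and $\bar k_i>0$, the strategy of [2] is

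$$
\begin{aligned}
\dot x_i&=\epsilon\bar k_i\frac{\partial f_i}{\partial x_i}(\mathbf y_i),\\
\dot y_{ij}&=-\sigma(t)\Big(\sum_la_{il}(y_{ij}-y_{lj})+a_{ij}(y_{ij}-x_j)\Big),
\end{aligned}\tag{1}
$$

where $\mathbf y_i=(y_{i1},\dots,y_{iN})^\top$. The state $z=(\mathbf x,\mathbf y)$ has dimension $n=N^2+N$, and $z^*=(\mathbf x^*,\mathbf 1\otimes\mathbf x^*)$ is an equilibrium for every schedule. Let $\mathcal M(t)=\int_0^t\sigma$.

**Definition 2.** A schedule has *ACR* $\vartheta$ if $\mathcal M(t)/t\to\vartheta$. It *achieves the rate* $\rho>0$ if there is a constant $c$ such that

$$|z(t)-z^*|\le ce^{-\rho t}|z(0)-z^*|$$

for all $t\ge0$ and all $z(0)$ in a neighborhood of $z^*$. For fixed gains and $\vartheta\in(0,1)$, the *optimal rate* $\rho^*(\vartheta)$ is the supremum of the rates achieved by schedules with ACR $\vartheta$. It is $0$ if no rate is achieved.

**Remark 1.** The convergence proof in [2] uses the condition $\mathcal M(t)\ge\vartheta t$ for all $t$. A periodic schedule with ACR $\vartheta$ satisfies this condition when it is started at a minimum point of $\mathcal M(t)-\vartheta t$. All lower bounds below are obtained with periodic schedules.

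Two published results will be used.

**Lemma 3.**

*(a) [12, Chapter 1] If a real matrix $M$ maps a proper cone into itself, then $r(M)$ is an eigenvalue of $M$, with an eigenvector in the cone.*

*(b) [13] If a complex Lie subalgebra of $\mathfrak{gl}_n(\mathbb C)$ acts irreducibly on $\mathbb C^n$ and contains a matrix of rank one, then it is conjugate to $\mathfrak{gl}_n$, $\mathfrak{sl}_n$, $\mathfrak{sp}_n$ or $\mathfrak{sp}_n\oplus\mathbb CI$. Here $\mathfrak{sp}_n$ is the symplectic algebra on $\mathbb C^n$.*

Part (b) is Cartan's classification of the irreducible algebras of infinite type. An element of rank one makes an algebra of infinite type.

## 3 Main Results

Define the $N\times N$ matrices $A$ and $B$ by

$$A_{ij}=\bar k_iJ_{ij},\qquad B_{ij}=a_{ij}A_{ij}.$$

The linearization of (1) at $z^*$ is $\dot z=(\sigma(t)C+\epsilon F)z$, where

$$
C=\begin{pmatrix}0&0\\E&-\mathcal H\end{pmatrix},\qquad
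F=\begin{pmatrix}0&R\\0&0\end{pmatrix},
$$

with $(E\mathbf x)_{ij}=a_{ij}x_j$ and $(R\mathbf y)_i=\sum_jA_{ij}y_{ij}$. Direct calculation gives

$$F^2=0,\qquad RE=B,\qquad R(\mathbf 1\otimes\mathbf x)=A\mathbf x,\qquad \mathcal H(\mathbf 1\otimes\mathbf x)=E\mathbf x. \tag{2}$$

Write $C_\epsilon=C+\epsilon F$. A communication interval of length $t$ has transition matrix $e^{tC_\epsilon}$. A silent interval of length $t$ has transition matrix $I+t\epsilon F$.

A *pattern* is a schedule on a bounded interval. The transition matrices of all patterns form a semigroup $\mathcal S$. Since $\operatorname{tr}\mathcal H=(N+1)\sum_id_i=n\bar d$, a pattern with total communication time $\tau$ and transition matrix $g$ satisfies

$$\det g=e^{-n\bar d\tau}. \tag{3}$$

Let $\nu_1\le\dots\le\nu_n$ be the real parts of the eigenvalues of $-C_\epsilon$, and put

$$\bar\nu_q=\frac{\nu_1+\dots+\nu_q}{q}.$$

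In particular,

$$\bar\nu_n=\bar d,\qquad \bar\nu_{n-1}=\bar d-\frac{\nu_n-\bar d}{n-1}. \tag{4}$$

### 3.1 Upper Bounds on the Convergence Rate

A *backward cone* is a proper cone in $\mathbb R^n$ that is mapped into itself by $g^{-1}$ for every $g\in\mathcal S$.

**Theorem 1.** *If a schedule with ACR $\vartheta$ achieves the rate $\rho$, then $\rho\le\vartheta\bar d$. If a backward cone exists, then $\rho\le\vartheta\bar\nu_{n-1}$.*

*Proof.* Let $g$ be the transition matrix on $[0,t]$, and let $\tau=\mathcal M(t)$. Differentiating the flow at $z^*$ gives $\|g\|\le ce^{-\rho t}$. By (3), $\|g\|\ge e^{-\bar d\tau}$. The first claim follows as $t\to\infty$.

Let $K$ be a backward cone. Dividing $I-t\epsilon F$ by $t$ and letting $t\to\infty$ shows that $-FK\subset K$. The matrix $g^{-1}$ is a product of factors $e^{-t'C_\epsilon}$ and $I-t'\epsilon F$. Expanding this product shows that $g^{-1}-e^{-\tau C_\epsilon}$ maps $K$ into itself.

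By Lemma 3(a), there is a nonzero $v\in K$ with $e^{-\tau C_\epsilon}v=e^{\nu_n\tau}v$. By induction, $g^{-k}v-e^{k\nu_n\tau}v\in K$ for all $k\ge1$. Applying a linear functional that is positive on $K\setminus\{0\}$ gives $r(g^{-1})\ge e^{\nu_n\tau}$. Therefore

$$\|g\|^{n-1}\ge\varsigma_1\cdots\varsigma_{n-1}=\|g^{-1}\|\det g\ge e^{-(n\bar d-\nu_n)\tau},$$

which proves the second claim. ∎

### 3.2 Attaining the Average Degree

**Definition 3.** Suppose that a real square matrix $M$ has a negative eigenvalue of odd multiplicity, and let $\mu_*$ be the least such eigenvalue. Then $\kappa(M)$ is the number of eigenvalues of $M$ with modulus at least $|\mu_*|$. If there is no such eigenvalue, $\kappa(M)=\infty$.

Thus $\kappa(M)=1$ means that $M$ has a simple negative eigenvalue that is strictly dominant in modulus.

**Theorem 2.** *Let Assumptions 1–3 hold, and suppose that $\kappa(B)=1$. Then, for every $\epsilon>0$ and $\vartheta\in(0,1)$,*

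$$\rho^*(\vartheta)=\vartheta\bar d .$$

*Every rate in $(0,\vartheta\bar d)$ is achieved by a periodic schedule with ACR $\vartheta$.*

Call an index $p\in\{1,\dots,n-1\}$ *free* if no proper cone in $\Lambda^p\mathbb R^n$ is invariant under all $\Lambda^pg$, $g\in\mathcal S$. Lemmas 4–6 show that decay can be shared among the modes across free indices. Lemmas 7 and 8 then produce free indices. Assumptions 1–3 are in force throughout this subsection.

**Lemma 4.** *For $1\le p<n$, the semigroup $\mathcal S$ acts irreducibly on $\Lambda^p\mathbb R^n$.*

*Proof.* Let $\mathfrak g$ be the complex Lie algebra generated by $C$ and $F$. The complexification of an $\mathcal S$-invariant subspace is $\mathfrak g$-invariant, and $\mathfrak{sl}_n$ acts irreducibly on $\Lambda^p\mathbb C^n$. It therefore suffices to show that $\mathfrak g\supset\mathfrak{sl}_n$.

Let $V=\{(\mathbf x,\mathbf 1\otimes\mathbf x)\}$, and let $Y_j$ be the coordinate subspace of $y_{1j},\dots,y_{Nj}$. Then

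$$\mathbb C^n=V\oplus Y_1\oplus\dots\oplus Y_N .$$

The matrix $C$ acts as $0$ on $V$ and as $-H_j$ on $Y_j$. By Assumption 2, $C$ is diagonalizable and the projections onto these summands are polynomials in $C$. The $Y_j$-component of a vector $(u,0)$ is $-u_j\mathbf 1$.

*Irreducibility on $\mathbb C^n$.* A nonzero $\mathfrak g$-invariant subspace $W$ contains an eigenvector $z$ of $C$. Write $Fz=(u,0)$. If $z\in V$, then $u\neq0$ because $A$ is nonsingular. If $z\in Y_j$, then $u_j=A_{jj}y_{jj}\ne0$ by observability.

Whenever $(u,0)\in W$ and $u_j\neq0$, controllability gives $Y_j\subset W$. Applying $F$ to $Y_j$ gives $(e_i,0)\in W$ for every $i$ with $A_{ij}\ne0$, and hence $Y_i\subset W$. Since $A$ is irreducible, $W=\mathbb C^n$.

*An element of rank one.* Order $\mathbb C$ lexicographically by real and then imaginary part. The largest eigenvalue of $C$ is $0$. Let $\alpha$ be the smallest, and let $\Pi_0,\Pi_\alpha$ be the corresponding spectral projections. The number $\alpha$ is a difference of two eigenvalues of $C$ only as $\alpha-0$. Hence $\Pi_\alpha F\Pi_0$ is the component of $F$ in the $\alpha$-eigenspace of $X\mapsto[C,X]$, and so it lies in $\mathfrak g$.

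Its rank is at most one, since $\alpha$ is simple. It is nonzero because $FV$ contains every $(e_j,0)$, and controllability gives $\Pi_\alpha(e_j,0)\neq0$ when $-\alpha$ is an eigenvalue of $H_j$.

Lemma 3(b) now applies. In the two symplectic cases, the spectrum of $C$ would be symmetric about its mean $-\bar d$, with multiplicities. This is impossible, since $0$ has multiplicity $N\ge2$ and all other eigenvalues are simple. ∎

**Lemma 5.** *If $p$ is free, there is $T<\infty$ with the following property. For all unit vectors $u,v\in\Lambda^p\mathbb R^n$, some pattern of length at most $T$ has a transition matrix $\omega$ with $v^\top(\Lambda^p\omega)u=0$.*

*Proof.* Suppose that $v^\top(\Lambda^pg)u\ge0$ for all $g\in\mathcal S$. The closed convex cone $K$ generated by the orbit of $u$ is then invariant, nonzero and contained in a half-space. By Lemma 4, the invariant subspace $K\cap(-K)$ is zero, and the invariant subspace $K-K$ is the whole space. So $K$ is proper, contradicting freeness.

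Thus, for each pair $(u,v)$, some pattern makes $v^\top(\Lambda^pg)u$ negative. By compactness of the set of pairs, finitely many patterns suffice. Let $T$ be their greatest length.

Given $u$ and $v$, we may assume $v^\top u\ge0$ by changing the sign of $v$. Run one of these patterns that ends at a negative value. By continuity, one of its initial segments gives the value zero. ∎

**Lemma 6.** *Suppose that $1,\dots,q-1$ are free, where $q\le n$, and let $\vartheta\in(0,1)$. Every positive rate below $\vartheta\bar\nu_q$ is achieved by a periodic schedule with ACR $\vartheta$.*

*Proof.* Put $\ell_i(g)=\ln\|\Lambda^ig\|=\ln(\varsigma_1\cdots\varsigma_i)$ and $\ell_0=0$. Consider sequences of patterns with transition matrices $g_k$, communication times $\tau_k\to\infty$, and silent times $o(\tau_k)$. Let $\Gamma$ be the set of all limits

$$\gamma=\lim_{k\to\infty}\frac{(\ell_0(g_k),\dots,\ell_n(g_k))}{\tau_k}$$

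that satisfy $\gamma_i\le-i\bar\nu_i$ for $1\le i\le n$.

By Gelfand's formula, continuous communication gives equality in all these constraints, so $\Gamma$ is nonempty. It is closed by a diagonal argument. It is bounded because (3) gives $\gamma_i\ge-i\bar d$. Choose $\gamma\in\Gamma$ minimizing $\sum_i\gamma_i$, together with a sequence $g_k$ defining it.

Fix $1\le p<q$, and write $g=g_k$. The singular value decomposition gives unit vectors $u,v$ such that

$$\Lambda^pg=e^{\ell_p(g)}uv^\top+G,\qquad \|G\|=e^{\ell_p(g)}\varsigma_{p+1}/\varsigma_p .$$

Take $\omega$ from Lemma 5. In the expansion of $\Lambda^p(g\omega g)$, the term without $G$ vanishes. Hence

$$\|\Lambda^p(g\omega g)\|\le3\|\Lambda^p\omega\|\,e^{2\ell_p(g)}\varsigma_{p+1}/\varsigma_p .$$

The pattern for $\omega$ has length at most $T$, so uniformly in $k$,

$$
\begin{aligned}
\ell_p(g\omega g)&\le\ell_{p-1}(g)+\ell_{p+1}(g)+O(1),\\
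\ell_i(g\omega g)&\le2\ell_i(g)+O(1)\qquad(1\le i\le n).
\end{aligned}
$$

The pattern for $g\omega g$ has communication time $2\tau_k+O(1)$ and silent time $o(\tau_k)$. A subsequence therefore defines $\gamma'\in\Gamma$ with

$$\gamma'_i\le\gamma_i\ \text{ for all } i,\qquad \gamma'_p\le\tfrac12(\gamma_{p-1}+\gamma_{p+1}).$$

Minimality forces $\gamma'=\gamma$. Since this holds for every $p<q$, the sequence $\gamma_0,\dots,\gamma_q$ is convex. As $\gamma_0=0$, we obtain $\gamma_1\le\gamma_q/q\le-\bar\nu_q$.

For large $k$, append one silent interval to the $k$-th pattern so that its total length is $\tau_k/\vartheta$. Because $F^2=0$, this multiplies the norm by only $O(\tau_k)$. Repeating the resulting pattern gives a schedule with ACR $\vartheta$.

The period map of (1) is $\mathcal C^1$ near $z^*$, and its derivative there has norm at most $\exp\{-(\bar\nu_q-o(1))\tau_k\}$. If $0<\rho<\vartheta\bar\nu_q$ and $k$ is large, this map contracts a neighborhood of $z^*$ by the factor $e^{-\rho\tau_k/\vartheta}$. The flow is uniformly Lipschitz near $z^*$ within one period, so the rate $\rho$ is achieved. ∎

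To find free indices, we use the following test. A real matrix $g$ *passes at $p$* if $r(\Lambda^pg)$ is not an eigenvalue of $\Lambda^pg$. This condition is open and invariant under similarity. By Lemma 3(a), $p$ is free if some $g\in\mathcal S$ passes at $p$.

**Lemma 7.** *Let $M$ be a real $N\times N$ matrix with $\kappa(M)<\infty$. There are $\beta>0$ and an integer $m\ge1$ such that the values of*

$$\psi(\mu)=\mu^{2m}(2+\beta\mu)$$

*on the list of nonzero eigenvalues of $M$ have the following properties.*

*(P1) They are nonzero, and $|\psi(\mu)|=|\psi(\mu')|$ only if $\mu'\in\{\mu,\bar\mu\}$.*

*(P2) If $\mu$ is not real, then $\psi(\mu)^i$ is not real for $1\le i\le N$.*

*(P3) The $\kappa(M)$ values of largest modulus strictly exceed the others in modulus. They include all negative values, and the number of negative values is odd.*

*Proof.* Take $\beta$ in an open interval on which $\mu_*<-2/\beta$ and no eigenvalue lies in $(\mu_*,-2/\beta]$. The values are then nonzero. For real $\mu$, the value is negative exactly when $\mu\le\mu_*$. By the definition of $\mu_*$, an odd number of eigenvalues satisfy this inequality.

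For fixed $m$, the polynomial in $\beta$ given by

$$|\psi(\mu)|^2=|\mu|^{4m}\big(4+4\beta\operatorname{Re}\mu+\beta^2|\mu|^2\big)$$

determines $\mu$ up to conjugation. For nonreal $\mu$, the argument of $2+\beta\mu$ is strictly monotone in $\beta$. Hence (P1) and (P2) hold for all $m$ once $\beta$ avoids a countable set.

Fix such a $\beta$. For large $m$, the values with $|\mu|\ge|\mu_*|$ exceed all others in modulus, which gives (P3). ∎

Properties (P1)–(P3) survive multiplication of $\psi$ by a positive constant. They also survive small perturbations of $\psi$ that commute with complex conjugation.

**Lemma 8.** *If $\kappa=\kappa(B)<\infty$, then for every $\epsilon>0$, all indices $p$ with $\kappa\le p\le n-\kappa$ are free.*

*Proof.* We combine short communication intervals with long silences. For $\delta,\theta>0$, let $D=\mathrm{diag}\{I_N,\delta I_{N^2}\}$ and $U_\theta=I+\theta F$. Then

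$$
\lim_{\delta\to0}D^{-1}e^{\delta C_\epsilon}D=L:=\begin{pmatrix}I&0\\E&I\end{pmatrix},
\qquad D^{-1}\Big(I+\frac\theta\delta F\Big)D=U_\theta .
$$

Take $\beta$ and $m$ from Lemma 7 for $M=B$. The matrix

$$G=(U_\theta L)^{2m}U_\beta L$$

is a limit of matrices similar to elements of $\mathcal S$. It suffices to show that $G$ passes at $p$ for large $\theta$.

The map $(\mathbf x,\mathbf y)\mapsto(\mathbf x,R\mathbf y)$ is onto $\mathbb R^{2N}$. Its kernel is fixed pointwise by $L$ and by every $U_\theta$. By (2), the induced matrices on $\mathbb R^{2N}$ are

$$\begin{pmatrix}I&0\\B&I\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}I&\theta I\\0&I\end{pmatrix}.$$

Triangularize $B$. The spectrum of $G$ then consists of $N^2-N$ ones together with the spectra of

$$
G_\mu=\begin{pmatrix}1+\theta\mu&\theta\\\mu&1\end{pmatrix}^{2m}
\begin{pmatrix}1+\beta\mu&\beta\\\mu&1\end{pmatrix},
$$

where $\mu$ runs over the eigenvalues of $B$.

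The matrix $G_0$ is unipotent. For $\mu\ne0$,

$$\det G_\mu=1,\qquad \operatorname{tr}G_\mu=\theta^{2m}\psi(\mu)+O(\theta^{2m-1}).$$

For large $\theta$, its eigenvalues are therefore $\zeta_\mu$ and $1/\zeta_\mu$, where

$$\zeta_\mu=\theta^{2m}(\psi(\mu)+o(1)),\qquad \zeta_{\bar\mu}=\overline{\zeta_\mu}.$$

The numbers $\zeta_\mu$ have modulus greater than one and satisfy (P1)–(P3).

Consider any product of $p$ eigenvalues of $G$ that has maximal modulus. Since $\kappa\le p\le n-\kappa$, it includes the $\kappa$ eigenvalues of largest modulus and omits their reciprocals. By (P3), it contains an odd number of negative eigenvalues.

By (P1), its nonreal factors occur in conjugate pairs, except possibly for at most $N$ copies of a single eigenvalue at the smallest modulus used. If there are no such copies, the product is negative. Otherwise it is nonreal, by (P2). It is never positive, so $G$ passes at $p$. ∎

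*Proof of Theorem 2.* By Lemma 8, all indices $1,\dots,n-1$ are free. Lemma 6 with $q=n$ gives the lower bound, and Theorem 1 gives the upper bound. ∎

**Remark 2.** In the notation of [2], the Lyapunov function there decays at the rate $\mu_1\vartheta-\mu_2(1-\vartheta)$. Here $\mu_1\le\lambda_{\min}(Q)/\lambda_{\max}(P)$ and $\mathcal H^\top P+P\mathcal H=Q$. Testing this identity on an eigenvector for $\lambda_{\rm est}$ gives $\mu_1\le2\lambda_{\rm est}$. By Lemma 2, the rate guaranteed there for $|z-z^*|$ is at most $\vartheta\bar d/N$.

Moreover, the true rate under continuous communication is at most $\nu_1$, which tends to zero with $\epsilon$. Under the hypotheses of Theorem 2, an arbitrarily small fraction of silent time raises it to almost $\bar d$.

**Remark 3.** Assumption 2 cannot be omitted. On the complete graph with unit weights, consider the states in which, for each $j$, the estimates $y_{ij}$ with $i\neq j$ coincide. They form an $\mathcal S$-invariant subspace of dimension $3N$, on which $C$ has trace $-N(N+1)$. The determinant argument gives $\rho^*(\vartheta)\le\vartheta(N+1)/3$. For $N\ge3$, this is less than $\vartheta\bar d=\vartheta(N-1)$.

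### 3.3 Further Graphs and Games

When $\kappa(B)>1$, Lemma 8 misses some indices at both ends. For small gains, long communication intervals can recover those at the lower end.

**Theorem 3.** *Let Assumptions 1–3 hold, and suppose that $\kappa(A)=1$ and $\kappa=\kappa(B)<\infty$. There is $\epsilon^*>0$ such that, for all $\epsilon\in(0,\epsilon^*)$ and $\vartheta\in(0,1)$,*

$$\vartheta\Big(\bar d-\frac{3d_{\max}}N\Big)\le\vartheta\bar\nu_{n-\kappa+1}\le\rho^*(\vartheta)\le\vartheta\bar d. \tag{5}$$

*If $\kappa=2$, then $\rho^*(\vartheta)=\vartheta\bar\nu_{n-1}$ when a backward cone exists, and $\rho^*(\vartheta)=\vartheta\bar d$ otherwise.*

*Proof.* As $t\to\infty$, $e^{tC}$ tends to the projection $\Pi_0:(\mathbf x,\mathbf y)\mapsto(\mathbf x,\mathbf 1\otimes\mathbf x)$. By (2), $\Pi_0U_\theta$ acts on the range of $\Pi_0$ as $I+\theta A$. Take $\beta$ and $m$ from Lemma 7 for $M=A$, and set

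$$G=(U_\theta\Pi_0)^{2m}U_{\beta/2}\Pi_0 .$$

Its eigenvalues are $N^2$ zeros and the $N$ numbers

$$(1+\theta\mu)^{2m}(1+\beta\mu/2)=\tfrac12\theta^{2m}(\psi(\mu)+o(1)),$$

where $\mu$ runs over the eigenvalues of the nonsingular matrix $A$.

For large $\theta$, these numbers satisfy (P1)–(P3) with $\kappa(A)=1$. The product argument in Lemma 8 shows that $G$ passes at every $p\le N$. By openness, this remains true when $\Pi_0$ is replaced by $e^{tC_\epsilon}$, for one large $t$ and all small $\epsilon$. The resulting matrix lies in $\mathcal S$, so $1,\dots,N$ are free.

Since $\kappa\le N$, Lemma 8 now shows that $1,\dots,n-\kappa$ are free. Lemma 6 and Theorem 1 give the last two inequalities in (5).

By Gershgorin's theorem, the eigenvalues of $\mathcal H$ have real parts at most $3d_{\max}$. Hence $0\le\nu_n-\bar d\le3d_{\max}$ for small $\epsilon$, and

$$\bar\nu_{n-\kappa+1}\ge\bar d-\frac{\kappa-1}{n-\kappa+1}(\nu_n-\bar d)\ge\bar d-\frac{3d_{\max}}N .$$

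Finally, let $\kappa=2$. Decrease $\epsilon^*$ so that $\bar\nu_{n-1}>0$, as is the case at $\epsilon=0$. If a backward cone exists, Theorem 1 and (5) give $\rho^*(\vartheta)=\vartheta\bar\nu_{n-1}$.

Suppose that no backward cone exists. Under the usual identification of $\Lambda^{n-1}\mathbb R^n$ with $\mathbb R^n$, the matrix $\Lambda^{n-1}g$ is $(\det g)(g^{-1})^\top$, and $\det g>0$. The dual of an invariant proper cone in $\Lambda^{n-1}\mathbb R^n$ would therefore be a backward cone. Hence $n-1$ is also free, and Lemma 6 applies with $q=n$. ∎

**Corollary 1.** *Let Assumptions 1–3 hold for a game of strategic substitutes. Let $h$ be the period of $\mathcal G$, let the gains $\bar k_i>0$ be arbitrary, and let $\vartheta\in(0,1)$.*

*(a) If $h=1$, then $\rho^*(\vartheta)=\vartheta\bar d$ for every $\epsilon>0$.*

*(b) If $h=2$, then for all sufficiently small $\epsilon$,*

$$\rho^*(\vartheta)=\vartheta\Big(\bar d-\frac{\nu_n-\bar d}{N^2+N-1}\Big)<\vartheta\bar d .$$

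*(c) If $h\ge3$, then (5) holds with $\kappa=h$ for all sufficiently small $\epsilon$.*

*Proof.* The matrix $-A$ is nonnegative and irreducible with positive diagonal, so it is primitive and $\kappa(A)=1$. The matrix $-B$ is nonnegative and irreducible with period $h$. Its Perron root is simple, and exactly $h$ eigenvalues have that modulus. Thus $\kappa(B)=h$, which proves (a) and (c).

If $h=2$, the players split into two classes with all edges running between the classes. For every player $i$ in one class, change the signs of $x_i,y_{i1},\dots,y_{iN}$. In these coordinates, $-C$ and $-F$ are entrywise nonnegative. The nonnegative orthant is therefore a backward cone, and Theorem 3 and (4) give the formula in (b). The inequality is strict because $\nu_1<\bar d$ for small $\epsilon$, which forces $\nu_n>\bar d$. ∎

Cases (a) and (b) cover every strongly connected digraph that has a two-way link.

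**Corollary 2.** *Let Assumptions 1–3 hold, and suppose that the matrix $(a_{ij}J_{ij})$ has a negative principal minor of order $l$. Then there are gains $\bar k_i>0$ for which Theorem 3 applies with $\kappa\le l$.*

*In particular, suppose that two players $i,j$ share a two-way link and $J_{ij}J_{ji}>0$. For suitable gains $\bar k_1,\dots,\bar k_N$ and small $\epsilon$, the optimal rate is then either $\vartheta\bar d$ or $\vartheta\bar\nu_{n-1}$.*

*Proof.* Let $\mathcal I$ index the minor, and choose $i_0\in\mathcal I$. Use the gain $1$ for $i_0$, the gain $\eta$ on the rest of $\mathcal I$, and a gain $\eta'\le\eta$ outside $\mathcal I$. For small $\eta$, one eigenvalue of $A$ is near $J_{i_0i_0}<0$ and the others are near zero. Hence $\kappa(A)=1$.

Fix such an $\eta$. At $\eta'=0$, the matrix $B$ has exactly $l$ nonzero eigenvalues, with product $\det B[\mathcal I]<0$. For small $\eta'>0$, the $l$ eigenvalues of largest modulus remain strictly dominant and have negative product. One of them is therefore negative with odd multiplicity, so $\kappa(B)\le l$.

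For the last claim, the minor on $\{i,j\}$ equals $-a_{ij}a_{ji}J_{ij}J_{ji}<0$. Apply Theorem 2 if $\kappa=1$ and Theorem 3 if $\kappa=2$. ∎

**Remark 4.** For quadratic payoffs, (1) coincides with its linearization, so the convergence is global. The schedules depend on $J$, the weights and the gains, but not on $\mathbf x^*$ or the initial state. One period may contain many intervals of very different lengths. The proofs give no bound on the period, the overshoot constant $c$, or the basin of attraction in a nonquadratic game.

## 4 Examples

The values in this section are obtained from the theorems, without simulation.

### 4.1 Electrical Energy Consumption Game

The five-player game in [2] has $J=-2.1I-0.1\,\mathbf 1\mathbf 1^\top$. It satisfies Assumption 3 and is a game of strategic substitutes. Its communication graph is a directed ring, so $h=5$ and $n=30$.

With unit weights, the eigenvalues of each $H_j$ solve $(1-\lambda)^4(2-\lambda)=1$. They are approximately

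$$0.143,\qquad 0.850\pm0.897\,\mathrm i,\qquad 2.078\pm0.497\,\mathrm i .$$

At $\epsilon=0$, this gives $\bar\nu_{26}\approx(30-4\times2.078)/26\approx0.834$. Unit weights do not satisfy Assumption 2, but almost all nearby weights do. For almost all weights sufficiently close to one and small $\epsilon$, Corollary 1(c) yields

$$0.83\,\vartheta\le\rho^*(\vartheta)\le\vartheta\bar d,\qquad \bar d\approx1 .$$

At the ratio $\vartheta=0.5$ used in [2], the optimal rate exceeds $0.41$. The estimator alone, communicating all the time, has rate about $0.14$.

Any additional link closes a cycle of length $2$, $3$ or $4$, and so makes $h=1$. For almost all weights on the enlarged graph and all gains, the optimal rate is then exactly $\vartheta/5$ times the sum of the six weights.

### 4.2 A Game That Requires Silence

Let $N=4$ and

$$f_i(\mathbf x)=b_ix_i-\tfrac12x_i^2-2x_i\sum_{j\ne i}x_j ,$$

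with arbitrary constants $b_i$. Here $J=I-2\,\mathbf 1\mathbf 1^\top$, so the Nash equilibrium is unique and $\det(-J)=-7$. By (2) and a Schur complement,

$$\det(-C_\epsilon)=\det\mathcal H\,\det(-\epsilon A)<0 .$$

Thus $C_\epsilon$ has a positive eigenvalue. Continuous communication is unstable for every strongly connected graph and all gains.

Nevertheless, this is a game of strategic substitutes satisfying Assumption 3. On any strongly connected graph of period one, for almost all weights and all gains, Corollary 1(a) gives periodic schedules with ACR $\vartheta$ that converge globally at any rate in $(0,\vartheta\bar d)$.

## 5 Conclusions

For the intermittent strategy (1), the convergence rate never exceeds the ACR times the average degree. For nonsingular games of strategic substitutes and almost all edge weights, this bound is the optimal rate on strongly connected graphs of period one. On graphs of period two with small gains, an invariant cone lowers the optimum by an explicit amount. The exact value for larger periods is not determined here, and no lower bound is proved when $\kappa(B)=\infty$. It also remains open how much of the acceleration survives a bound on the overshoot or uncertainty about the game.
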